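# Near Identification of Causal Effects from Many Conditionally Independent Proxies: The Sharp Rate under Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract** White and Chalak (2006) identify counterfactual means when predictive proxies make the causes of interest conditionally exogenous, and they bound the error of conditioning when exogeneity fails. We determine how much better one can do with $J$ bounded, conditionally independent proxies for a confounder in a finite-dimensional cube. The mean response and the discrepancy score have Hölder smoothness $\alpha$ and $\beta$ in the confounder. The proxies have unknown, possibly different mean curves of smoothness $2\max(\alpha,\beta)+1$, whose average has a Lipschitz inverse. The identified set of a counterfactual mean then has diameter $O(J^{-(\alpha+\beta)})$, and this order is attained. Conditioning on the proxies has worst-case error of order $J^{-(\min(\alpha,1)+\min(\beta,1))/2}$. The proxies may be binary, and no completeness condition is needed. With further regularity, the upper bound extends to implicit moments and marginal effects. For binary data with a scalar confounder, and sample size $n$ at least a fixed power of $J$, the minimax estimation rate is $(J\min\{J,\log n\})^{-(\alpha+\beta)/2}$.

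JEL Classification Numbers: C14, C21, C38.

## 1 Introduction

Economists have long used observable proxies to stand in for unobservable confounders. Test items stand in for ability, and survey answers for preferences. McCallum (1972) and Wickens (1972) showed in linear models that an error-laden proxy reduces omitted variable bias without removing it. In nonseparable systems, it is harder to say how much such proxies reveal.

White and Chalak (2006) (WC) give proxies a central place in their settable system framework. Their theorems 4.1–4.3 identify counterfactual moments, optimizers, and implicit moments when the covariates, proxies included, deliver conditional exogeneity. When that condition fails, their theorem 4.6 bounds the resulting discrepancy by a product of two standard deviations, a property they call near identification. WC acknowledge that their construction of proxies does not guarantee conditional exogeneity. As Section 3 explains, noisy measurements typically cannot deliver it.

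We replace conditional exogeneity with primitive conditions on the proxies and find the best possible order of near identification. There are $J$ bounded proxies, independent given a finite-dimensional confounder. Their mean curves are unknown and sufficiently smooth, and only the average curve need be invertible. The mean response and WC's discrepancy score have smoothness $\alpha$ and $\beta$. The worst-case orders are as follows.

| | General case | Lipschitz case | $\alpha=\beta=2$ |
|---|---|---|---|
| Error of conditioning on the proxies | $J^{-(\min(\alpha,1)+\min(\beta,1))/2}$ | $J^{-1}$ | $J^{-1}$ |
| Diameter of the identified set | $J^{-(\alpha+\beta)}$ | $J^{-2}$ | $J^{-4}$ |

Using the whole observable distribution thus at least doubles the exponent, and it removes the ceiling of one. The exponent does not depend on the dimension of the confounder.

Three literatures bear on this result. Modern omitted variable bounds, notably those of Chernozhukov, Cinelli, Newey, Sharma, and Syrgkanis (2026), concern the error of conditioning, so they cannot improve on the first row. The proximal approach of Kuroki and Pearl (2014) and Miao, Geng, and Tchetgen Tchetgen (2018) obtains exact identification from rank or completeness conditions. These fail when finitely many discrete proxies measure a continuous confounder. Closest to our setting, Douglas (2001) and Williams (2019) allow unknown, heterogeneous binary proxies and prove identification as their number grows. Their arguments recover each unit's latent value from its average score, which has accuracy $J^{-1/2}$.

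The second row requires resolving the confounder's distribution at scale $1/J$. Tian, Kong, and Valiant (2017) showed that this is possible for mixtures of binomial distributions, where the measurements are exact replicates. Our main step is to reach that scale when the proxies are neither replicates nor of known form. We use half of them to locate the confounder roughly. Tverberg's theorem then lets us combine the other half into order $J$ independent measurements that are nearly replicates around that location.

Section 2 describes the data generating process. Section 3 finds the accuracy of conditioning. Section 4 contains the main theorem, its converse, and extensions to other effects and to estimation. Section 5 discusses related work and the origins of our methods, and Section 6 concludes. All proofs appear in the Mathematical Appendix.

## 2 A Data Generating Process with Error-Laden Proxies

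### 2.1 Causal Structure

Following WC, we write $Y$ for the response, $D$ for the causes of interest, $X$ for covariates, and $\ddot X$ for the unobservable explanatory variables. The components of $D$ may be binary, categorical, or continuous, and $\ddot X$ may have countably many components. We list separately $J\ge2$ proxies $W=(W_1,\dots,W_J)$. Fix integers $q\ge\ell\ge1$ and put $\mathcal U=[0,1]^\ell$.

**Assumption A.1** (a) A recursive system generates $Y=r(D,X,\ddot X)$, where $r$ is unknown and measurable, and $D$ causes none of $X$, $W$, and $\ddot X$. We observe $(Y,D,X,W)$. Each $W_j$ takes values in $[0,1]^q$.

(b) There is a $\mathcal U$-valued subvector $U$ of $\ddot X$ such that $D,\ddot X,W_1,\dots,W_J$ are mutually independent given $(U,X)$. ■

Thus $U$ is the confounder, and the proxies respond to it with independent errors. If $U$ is degenerate, (b) gives WC's conditional exogeneity condition, $\ddot X\perp D\mid X$. Unbounded proxies can be replaced by bounded transformations. Any proxies on which the effect of interest is to be conditioned belong in $X$.

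### 2.2 The Moment Discrepancy

Fix a point $(d,x)$ and a measurable function $\tau$ such that $\tau(Y)$ is integrable given $(D,X)=(d,x)$. We use versions of the conditional distributions that respect A.1(b). Write $E_d$ for expectation given $(D,X)=(d,x)$. Let $G_d$ be the distribution of $U$ given $(D,X)=(d,x)$, and let $G$ be its distribution given $X=x$. The observable and counterfactual moments are

$$\mu(d,x)=E_d[\tau(Y)],\qquad \rho(d,x)=E[\tau(r(d,x,\ddot X))\mid X=x].$$

When $G\ll G_d$, define the *centered mean response* and the *discrepancy score* by

$$m(u)=E[\tau(r(d,x,\ddot X))\mid U=u,X=x]-\mu(d,x),\qquad s(u)=1-\frac{dG}{dG_d}(u).$$

Both have mean zero under $G_d$, and we shall assume that both are bounded. Since $\rho=\int(\mu+m)(1-s)\,dG_d$, we have

$$\rho(d,x)=\mu(d,x)-E_d[m(U)s(U)].\tag{1}$$

This is the decomposition in WC's theorem 4.6. The case $s=0$ gives the identity $\rho=\mu$ of their theorem 4.1.

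The proxies carry information about both factors in (1). By A.1(b), for every bounded measurable $\phi$,

$$\begin{aligned}E_d[m(U)\phi(W)]&=E_d[\{\tau(Y)-\mu(d,x)\}\phi(W)],\\ E_d[s(U)\phi(W)]&=E_d[\phi(W)]-E[\phi(W)\mid X=x].\end{aligned}\tag{2}$$

The right-hand sides are observable.

### 2.3 Smoothness and Relevance

For $t>0$, let $\|f\|_t$ be the largest of the following quantities: the supremum norms of the partial derivatives of $f$ of orders $0,\dots,\lceil t\rceil-1$, and the Hölder constants, with exponent $t-\lceil t\rceil+1$, of those of order $\lceil t\rceil-1$. Thus $\|\cdot\|_1$ is a Lipschitz norm. For measurable $f$, put $\|f\|_0=\sup|f|$. For vector functions we take the maximum over components. The Euclidean norm is $|\cdot|$.

Fix $L\ge1$ and $\alpha,\beta\ge0$ with $\alpha+\beta>0$, and set

$$\lambda=2\max(\alpha,\beta)+1.$$

The *proxy curves* are $p_j(u)=E[W_j\mid U=u,X=x]$, with average $\bar p=J^{-1}\sum_jp_j$.

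**Assumption A.2** $\|p_j\|_\lambda\le L$ for every $j$, and $|\bar p(u)-\bar p(v)|\ge|u-v|/L$ for all $u,v\in\mathcal U$. ■

**Assumption A.3** $G\ll G_d$, and $m$ and $s$ have versions with $\|m\|_\alpha\le M_Y$ and $\|s\|_\beta\le M_D$. ■

Individual proxies may be non-monotone or irrelevant. The distribution $G_d$ is unrestricted and need not have a density. One of $\alpha$ and $\beta$ may be zero, in which case the corresponding function need only be bounded. For discrete $D$ we have $s(u)=1-P(d\mid x)/P(d\mid u,x)$, so the condition on $s$ holds if the latent propensity score has smoothness $\beta$ and is bounded away from zero.

Let $\mathcal C_J$ be the class of systems satisfying A.1–A.3 at $(d,x)$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $(\alpha,\beta,\ell,q,L)$. Their values may change from line to line.

**Definition 2.1** For systems $\mathcal S$ and $\mathcal S'$, let $\operatorname{dist}(\mathcal S,\mathcal S')$ be the larger of two total variation distances: that between their distributions of $(Y,W)$ given $(D,X)=(d,x)$, and that between their distributions of $W$ given $X=x$. The *identified set* at $\mathcal S$ is

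$$\{\rho'(d,x):\mathcal S'\in\mathcal C_J,\ \operatorname{dist}(\mathcal S,\mathcal S')=0\}.\qquad\blacksquare$$

Throughout, a prime marks an object belonging to the second system. Systems with the same distribution of $(Y,D,X,W)$ are at distance zero for almost every $(d,x)$.

Our lower bounds use *binary systems*. In these, $X$ is constant, $Y$ and $D$ are binary, the proxies take finitely many values, $\tau(y)=y$, and $d=1$. We then omit $x$ from the notation.

## 3 Near Identification by Conditioning on Proxies

WC's method adds $W$ to the covariates. To see why this does not yield conditional exogeneity, suppose that $W$ takes finitely many values, each having positive probability at every $u$. The distribution of $U$ given $(d,x,w)$ is proportional to $P(w\mid u,x)\,dG_d(u)$, and $G_d$ can be recovered from it. It is therefore free of $d$ only if $G_d$ was already free of $d$.

Conditioning on the proxies and then averaging over them gives

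$$\mu^W(d,x)=\int E_d[\tau(Y)\mid W=w]\,dP(w\mid x).$$

The next elementary result is our benchmark.

**Proposition 3.1** Put $\theta=(\min(\alpha,1)+\min(\beta,1))/2$.

(i) Every system in $\mathcal C_J$ satisfies

$$\mu^W(d,x)-\rho(d,x)=E_d[\operatorname{cov}_d(m(U),s(U)\mid W)],\qquad|\mu^W(d,x)-\rho(d,x)|\le CM_YM_DJ^{-\theta}.$$

(ii) If $M_Y,M_D>0$, then for every $J$ some binary system in $\mathcal C_J$ has $\mu^W(1)-\rho(1)\ge cJ^{-\theta}$, where $c$ may also depend on $M_Y$ and $M_D$. ■

The ceiling $\theta\le1$ binds even in very regular cases. Let $G_d$ be uniform on $[0,1]$, let the proxies be Bernoulli$(U)$, and let $m(u)=s(u)=u-1/2$. The error of conditioning is then the expected posterior variance of $U$, which is $1/\{6(J+2)\}$.

## 4 Near Identification from the Whole Observable Distribution

### 4.1 The Diameter of the Identified Set

Our main result is the following.

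**Theorem 4.1** Suppose $\mathcal S$ and $\mathcal S'$ satisfy A.1–A.3 at $(d,x)$ and $\operatorname{dist}(\mathcal S,\mathcal S')=0$. Then

$$|\rho(d,x)-\rho'(d,x)|\le C\,M_YM_D\,J^{-(\alpha+\beta)}.\qquad\blacksquare$$

The two systems may differ in their response functions, their assignment mechanisms, their distributions of the confounder, and all their proxy curves. Any member of $\mathcal C_J$ that reproduces the observable distribution therefore gives the true counterfactual moment to the stated accuracy. If the assumptions hold at both $(d,x)$ and $(d^*,x)$, the effect $\rho(d^*,x)-\rho(d,x)$ is determined to within twice the bound.

Like WC's bound, ours is a product of one factor for the response and one for the causes of interest, and it gives exact identification if either vanishes. The gain comes from identifying most of the discrepancy in (1), so that only a remainder has to be bounded.

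### 4.2 Sharpness

The order in Theorem 4.1 cannot be improved, even if the researcher knows how the proxies are generated.

**Theorem 4.2** Let $\mathcal S\in\mathcal C_J$ be a binary system, and suppose that for some $c_0>0$:

(a) $G_1$ is at least $c_0$ times Lebesgue measure on $\mathcal U$;

(b) $P(D=1\mid U=u)$ and $P(Y=1\mid D=1,U=u)$ lie in $[c_0,1-c_0]$ for all $u$;

(c) $\|m\|_\alpha\le M_Y-c_0$ and $\|s\|_\beta\le M_D-c_0$.

Let $N$ be the dimension of the span of the likelihoods $u\mapsto P(W=w\mid U=u)$. Then $\mathcal C_J$ contains two systems that share with $\mathcal S$ the distribution of $(Y,D,W)$, the distribution of $W$ given $U$, and the value $\rho(0)$, but whose values of $\rho(1)$ differ by at least

$$c\,N^{-(\alpha+\beta)/\ell}.$$

Here $c>0$ depends only on $(c_0,\alpha,\beta,\ell)$. ■

For example, let each $W_j$ have $\ell$ conditionally independent components, the $i$th being Bernoulli$(U_i)$, and pad with zeros if $q>\ell$. We call these the *standard proxies*. They satisfy A.2 for every $L\ge1$, and $N=(J+1)^\ell$. The same bound on $N$ holds for Rasch items, whose log odds are $U_i-b_{ji}$, because the $\ell$ sum scores are sufficient. Rasch items with bounded difficulties $b_{ji}$ satisfy A.2 for suitable $L$.

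With either design, the identified set has diameter of exact order $J^{-(\alpha+\beta)}$ at every system satisfying (a)–(c). Other designs may be more informative.

### 4.3 More General Measures of Effect

WC also define effects through optimizers and implicit moments. They leave aside the analysis of the discrepancy in the level of an implicit moment. Theorem 4.1 gives near identification of both kinds of object. For a function $\tau(y,t)$, with $t$ in a Euclidean parameter set, put

$$\varphi(t)=E[\tau(r(d,x,\ddot X),t)\mid X=x].$$

**Corollary 4.3** Suppose the hypotheses of Theorem 4.1 hold for each component of $\tau(\cdot,t)$ and each $t$, with a common $M_Y$. Let $\varepsilon_J$ be the bound in that theorem.

(i) If $\tau$ is scalar and $\rho_0'$ maximizes $\varphi'$, then $\varphi(\rho_0')\ge\sup_t\varphi(t)-2\varepsilon_J$.

(ii) If $\varphi(\rho_0)=0=\varphi'(\rho_0')$, and $|\varphi(t)|_\infty\ge c_*|t-\rho_0|$ for all $t$ and some $c_*>0$, then $|\rho_0-\rho_0'|\le\varepsilon_J/c_*$. ■

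Part (ii) covers quantiles lying in an interval on which the counterfactual density is at least $c_*$.

Next consider the average marginal effect of a continuous component $D_i$,

$$\xi_i(d,x)=E_d\big[(\partial/\partial d_i)\,\tau(r(d,x,\ddot X))\big].$$

The function $\dot s$ below is the marginal discrepancy score of WC's theorem 4.7.

**Theorem 4.4** Suppose that each of two systems satisfies A.1, A.2, $\|m\|_\alpha\le M_Y$, and the following conditions:

(a) $\tau\circ r$ has a derivative in $d_i$ that is bounded near $d$, uniformly in $\ddot x$;

(b) $G_d$ is differentiable in $d_i$ at $d$ in total variation norm, with derivative $\dot s\,dG_d$, where $\|\dot s\|_\beta\le M_D$.

If the systems have the same distribution of $(Y,W)$ given $(D,X)=(\tilde d,x)$ for all $\tilde d$ near $d$, then

$$|\xi_i(d,x)-\xi_i'(d,x)|\le CM_YM_DJ^{-(\alpha+\beta)}.\qquad\blacksquare$$

### 4.4 Implications for Estimation

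A sample reveals the observable distribution only approximately. We therefore compare systems at a small positive distance $\delta$. Define

$$R=R(J,\delta)=\big(J\min\{J,\log(1/\delta)\}\big)^{1/2},\qquad R(J,0)=J.$$

In this subsection $M_Y$ and $M_D$ are positive, and constants may depend on them.

**Theorem 4.5** Let $0\le\delta\le J^{-2(\lambda-1)}$.

(i) If $|\tau|\le1$, $\mathcal S,\mathcal S'\in\mathcal C_J$, and $\operatorname{dist}(\mathcal S,\mathcal S')\le\delta$, then $|\rho(d,x)-\rho'(d,x)|\le CR^{-(\alpha+\beta)}$.

(ii) There are two binary systems in $\mathcal C_J$, with standard proxies and $P(D=1)=1/2$, whose distributions of $(Y,D,W)$ are within $\delta/2$ in total variation and for which $|\rho(1)-\rho'(1)|\ge cR^{-(\alpha+\beta)}$. In particular, their distance is at most $\delta$. ■

**Theorem 4.6** Let $\ell=q=1$ and $0<c_0\le1/2$. Let $\mathcal B_J$ consist of the binary systems in $\mathcal C_J$ having $\{0,1\}$-valued proxies and $P(D=1)\ge c_0$. Given $n\ge J^{16\lambda}$ independent observations on $(Y,D,W)$,

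$$\inf_{\hat\rho}\ \sup_{\mathcal B_J}\ E|\hat\rho-\rho(1)|\ \asymp\ \big(J\min\{J,\log n\}\big)^{-(\alpha+\beta)/2},$$

with constants that do not depend on $J$ or $n$. ■

Reaching the full accuracy of Theorem 4.1 thus requires, in the worst case, a sample size exponential in $J$. Polynomial sample sizes already give $(J\log J)^{-(\alpha+\beta)/2}$. This improves on conditioning for every $\alpha$ and $\beta$, and it does so by a power of $J$ whenever either exceeds one.

## 5 Proxies, Completeness, and Replication

Exact identification from proxies usually rests on inverting a conditional expectation operator, as in Hu and Schennach (2008) and Miao, Geng, and Tchetgen Tchetgen (2018). Kallus, Mao, and Uehara (2021) instead assume that suitable bridge functions exist. With finitely valued proxies, the operator has finite rank. It cannot then be injective on functions of a continuous confounder, and a bridge exists only for functions in a particular finite-dimensional space. Theorem 4.2 shows that under our assumptions point identification can indeed fail. Theorem 4.1 limits the size of the failure.

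Work with many proxies includes, besides Douglas (2001) and Williams (2019), the nonlinear factor analysis of Feng (2020) and the linear analysis of noisy surrogates by Lal, Imbens, and Hull (2026). In panel data, Dhaene and Weidner (2023) obtain higher-order bias corrections using a parametric likelihood given the latent variable. We know of no earlier result giving the order $J^{-(\alpha+\beta)}$ for unknown, heterogeneous proxies.

Several ingredients of our proofs are borrowed.

- For binomial mixtures in Wasserstein distance, the scales $1/J$ and $(J\log n)^{-1/2}$ are due to Tian, Kong, and Valiant (2017) and Vinayak, Kong, Valiant, and Kakade (2019).
- Unbiased estimation of approximating polynomials, paired with moment-matching lower bounds, appears in Lepski, Nemirovski, and Spokoiny (1999). Han, Jiao, and Weissman (2018), among others, combine it with preliminary localization.
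- Remainders that are products of two approximation errors are familiar from doubly robust estimation. See Robins, Li, Tchetgen, and van der Vaart (2008).
- The bound on centered symmetric polynomials in Lemma 7.1 is of the kind used by Roos (2001).

What we add is the local construction of replicates in Proposition 7.3. It is carried out for two competing systems at once, so the proxy curves never have to be identified.

## 6 Summary and Conclusion

Error-laden proxies typically do not deliver conditional exogeneity. Under A.1–A.3, they nevertheless determine counterfactual moments to order $J^{-(\alpha+\beta)}$. This order is sharp over the class, and its exponent is at least twice that obtained by conditioning on the proxies.

Some questions remain. We do not claim that the smoothness $\lambda$ required of the proxy curves is minimal, or that the threshold $n\ge J^{16\lambda}$ is. The estimator behind Theorem 4.6 searches a large finite set of systems, and a computationally practical version would be valuable. It would also be useful to know how much dependence among the measurement errors can be allowed.

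## 7 Mathematical Appendix

For a polynomial $P$ on $\mathbb R^q$, write $\|P\|$ for its supremum norm on $[-2,2]^q$. Degree means total degree. We use the following classical results.

* **Tverberg (1966).** Any list of at least $(K-1)(N_0+1)+1$ points in $\mathbb R^{N_0}$ can be partitioned into $K$ sublists whose convex hulls have a common point.
* **Extension** (Stein, 1970, ch. VI). For $t>0$, a function on $\mathcal U$ extends to $\mathbb R^\ell$ with its norm $\|\cdot\|_t$ multiplied by at most a constant depending on $(t,\ell)$.
* **Jackson's theorem** (Timan, 1963). If $t>0$, $k\ge1$, and $F$ is defined on $\mathbb R^q$, some polynomial of degree at most $k$ is within $C_{t,q}\|F\|_tk^{-t}$ of $F$ on $[-2,2]^q$.
* **Bernstein's inequality** (Timan, 1963). A univariate complex polynomial of degree at most $k$, bounded by one on $[-2,2]$, is bounded by $e^{kb}$ on the filled ellipse with foci $\pm2$ and semiaxes $2\cosh b$ and $2\sinh b$.
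* **Yatracos (1985)** (see also Devroye and Lugosi, 2001, chs. 6–7). If the sampling distribution is within $\varepsilon$ in total variation of one of $Q$ given distributions, a selection among them based on $n$ independent observations has expected total variation error at most an absolute constant times $\varepsilon+(\log(2Q)/n)^{1/2}$.

We construct binary systems as follows. Take $e\in(0,1)$, a distribution $G_1$, a number $\mu$, and functions $m,s,m_0$. Require that $m$ and $s$ have $G_1$-mean zero, that $s\le1-e$, and that $\mu+m$ and $m_0$ take values in $[0,1]$. Draw $U$ from $(1-s)\,dG_1$. With independent uniform variables $V_D$ and $V_Y$, set

$$D=1\Big[V_D\le\frac{e}{1-s(U)}\Big],\qquad Y=1\big[V_Y\le D\{\mu+m(U)\}+(1-D)m_0(U)\big].\tag{3}$$

Generate the proxies from $U$ with further independent errors, and put $\ddot X=(U,V_Y)$. Then A.1 holds, $P(D=1)=e$, and $G_1,\mu,m,s$ have the meanings given in Section 2.

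**Proof of Proposition 3.1** (i) Since $dG=(1-s)\,dG_d$,

$$\mu^W=E_d[(1-s(U))\{\mu+E_d(m\mid W)\}]=\mu-E_d[E_d(s\mid W)E_d(m\mid W)].$$

Subtracting (1) gives the identity.

Let $\bar W$ be the average proxy, and let $\hat u$ be a measurable minimizer of $|\bar W-\bar p(\cdot)|$ on $\mathcal U$. By A.2, $|\hat u-U|\le2L|\bar W-\bar p(U)|$. Conditional independence then gives $E_d|\hat u-U|^2\le C/J$. Hence

$$E_d\operatorname{var}_d(m\mid W)\le E_d|m(U)-m(\hat u)|^2\le CM_Y^2J^{-\min(\alpha,1)}.$$

The same argument applies to $s$, and the Cauchy–Schwarz inequality gives the bound.

(ii) Use (3) with standard proxies and $e=\mu=m_0=1/2$. Put $h=1/(8\sqrt J)$. Let $G_1$ give equal mass to two points that have first coordinates $1/2\pm h$ and agree otherwise. Let $Z=\pm1$ indicate the point drawn.

The Kullback–Leibler divergence between the two distributions of $W$ is at most $4Jh^2/(1/4-h^2)\le4/15$. By Pinsker's inequality their total variation distance is below $1/2$. That distance equals $E_1|E_1(Z\mid W)|$, so $E_1\operatorname{var}_1(Z\mid W)\ge1/2$.

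Let $\zeta$ truncate its argument to $[-1,1]$. Take $m(u)=ch^\alpha\zeta((u_1-1/2)/h)$ if $\alpha\le1$, and $m(u)=c(u_1-1/2)$ otherwise. Define $s$ in the same way from $\beta$. For small $c$ the system belongs to $\mathcal C_J$. Part (i) gives $\mu^W(1)-\rho(1)\ge c^2h^{2\theta}/2$. ■

The upper bounds of Section 4 rest on two lemmas and a comparison result.

A polynomial $P$ of degree at most $K$ on $\mathbb R^q$ has a unique *polar form* $\tilde P(z_1,\dots,z_K)$. This is symmetric, affine in each argument, and satisfies $\tilde P(z,\dots,z)=P(z)$ (Ramshaw, 1989). For a monomial of degree $j$, one assigns its $j$ factors to distinct arguments and averages over the assignments. If $T_1,\dots,T_K$ are independent and bounded, then

$$E\tilde P(T_1,\dots,T_K)=\tilde P(ET_1,\dots,ET_K).\tag{4}$$

**Lemma 7.1** Let $P$ have degree at most $k$, where $1\le k\le K$. Let $z_1,\dots,z_K\in[0,1]^q$ have average $\bar z$. Put $\sigma=\max_i|z_i-\bar z|$ and $y=k^2\sigma^2/K$. Then

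$$|\tilde P(z_1,\dots,z_K)-P(\bar z)|\le C\|P\|\,y\,e^{Cy},$$

where $C$ depends only on $q$. ■

**Proof** We may assume $\sigma>0$. Expand $P(z)=\sum_\kappa a_\kappa(z-\bar z)^\kappa$ over multi-indices $\kappa$.

The ellipse in Bernstein's inequality is convex, and it contains both the point $2$ and the disc of radius $2\sinh b$ about zero. It therefore contains the disc of radius $b$ about any point of $[0,1]$. Applying the inequality one coordinate at a time gives

$$|P(\bar z+\zeta)|\le\|P\|\exp\Big(k\sum_i|\zeta_i|\Big),\qquad\zeta\in\mathbb C^q.$$

For $|\kappa|=j\ge1$, Cauchy's estimate on the polydisc of radius $j/k$ yields

$$|a_\kappa|\le\|P\|(k/j)^je^{qj}.$$

Put $x_i=z_i-\bar z$, and define $b_\kappa$ by $\prod_i(1+\zeta\cdot x_i)=\sum_\kappa b_\kappa\zeta^\kappa$. The polar form of $(z-\bar z)^\kappa$, evaluated at $(z_1,\dots,z_K)$, is

$$\frac{\kappa!}{j!}\binom Kj^{-1}b_\kappa.$$

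This vanishes for $j=1$, because $\sum_ix_i=0$. In general its modulus is at most $(j/K)^j|b_\kappa|$.

For complex $w$ we have $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$. Using $\sum_ix_i=0$ again, the product defining $b_\kappa$ is bounded by $\exp(qK\sigma^2t^2/2)$ on the polydisc of radius $t$. Cauchy's estimate with $t^2=j/(qK\sigma^2)$ gives

$$|b_\kappa|\le(eqK\sigma^2/j)^{j/2}.$$

There are at most $q^j$ multi-indices of order $j$. Combining these bounds, with $v=q^3e^{2q+1}y$, we obtain

$$|\tilde P(z_1,\dots,z_K)-P(\bar z)|\le\|P\|\sum_{j\ge2}(v/j)^{j/2}.$$

Finally, $(v/j)^{j/2}\le v\,2^{2-j}(4v/j)^{(j-2)/2}\le v\,2^{2-j}e^{2v}$. Summing over $j$ completes the proof. ■

**Lemma 7.2** Let $h:\mathcal U\to[0,1]^q$ satisfy $\|h\|_\lambda\le L$ and $|h(u)-h(v)|\ge|u-v|/(2L)$. Let $t\in\{\alpha,\beta\}$ and $\|f\|_t\le1$. For each $k\ge1$ there is a polynomial $P$ of degree at most $k$ with $\|P\|\le C$ and $\sup_{\mathcal U}|f-P\circ h|\le Ck^{-t}$. ■

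**Proof** If $t=0$, take $P=0$. Otherwise, extend $f$ and $h$ to $\mathbb R^\ell$. We construct a smooth left inverse of $h$.

For $v\in\mathcal U$, the Jacobian $A_v$ of $h$ has least singular value at least $1/(2L)$. This follows from the hypothesis at interior points and by continuity elsewhere. Its Moore–Penrose inverse $A_v^+$ therefore has norm at most $2L$.

Since $\lambda>1$, the map $F_v=A_v^+h$ has Jacobian within $1/2$ of the identity on a ball of fixed radius $t_0$ about $v$. By the inverse function theorem, $F_v$ is injective there, its image contains the ball of radius $t_0/2$ about $F_v(v)$, and $\|F_v^{-1}\|_\lambda\le C$ on the latter ball.

Thus $H_v(z)=F_v^{-1}(A_v^+z)$ is defined for $|z-h(v)|<t_0/(4L)$. If $u\in\mathcal U$ and $h(u)$ lies in this ball, then $|u-v|<t_0/2$, so $H_v(h(u))=u$.

A bounded number of these balls, shrunk by half, cover $h(\mathcal U)$. Gluing the maps $H_v$ with a smooth partition of unity gives $H:\mathbb R^q\to\mathbb R^\ell$ with $\|H\|_\lambda\le C$ and $H(h(u))=u$ on $\mathcal U$. Since $\lambda\ge\max(t,1)$, we have $\|f\circ H\|_t\le C$. Apply Jackson's theorem to $f\circ H$. ■

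A *configuration* consists of a distribution for $U$ on $\mathcal U$, proxies in $[0,1]^q$ that are independent given $U$ and satisfy A.2, and functions $f,g$ with $\|f\|_\alpha\le1$ and $\|g\|_\beta\le1$.

**Proposition 7.3** Let $0\le\delta\le J^{-2(\lambda-1)}$. Suppose two configurations satisfy

$$|E[w(U)\phi(W)]-E'[w'(U)\phi(W)]|\le C_0\,\delta\sup|\phi|\tag{5}$$

for all bounded measurable $\phi$ and for $(w,w')=(1,1),(f,f'),(g,g')$. Then

$$|E[f(U)g(U)]-E'[f'(U)g'(U)]|\le CR(J,\delta)^{-(\alpha+\beta)},$$

where $C$ may also depend on $C_0$. ■

**Proof** We have $c\sqrt J\le R\le J$. The left side is at most two, so we may assume that $J$ exceeds any fixed constant. The statistics constructed below depend on both configurations, but each is a single function of $W$, used under both.

*Step 1: Bundling the proxies.* Let $\mathcal K$ be the set of maps $h:\mathcal U\to[0,1]^q$ such that $\|h\|_\lambda\le L$ and $h-\bar p$ has Lipschitz constant at most $1/(2L)$. Define $\mathcal K'$ likewise from $\bar p'$. These sets are convex, and their members satisfy the hypotheses of Lemma 7.2.

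Since $\lambda>1$, the Arzelà–Ascoli theorem applies to the gradients of the proxy curves. We can therefore divide the indices $j$ into $Q\le C$ classes such that, within a class, $p_i-p_j$ and $p_i'-p_j'$ have Lipschitz constants at most $1/(8L)$.

Fix an integer $b$. List the indices class by class, and deal them cyclically into $B=\lfloor J/b\rfloor$ bundles. Each bundle has at least $b$ members. Its size is within one of $J/B$, and its count from any class is within one of $1/B$ times the size of that class. The share of a class in a bundle thus differs from its overall share by at most $2/b$.

Comparing each curve with a representative of its class, we find that a bundle's average curve differs from $\bar p$ by a map with Lipschitz constant at most $1/(4L)+CQ/b$. Fix $b$ so that this is at most $1/(2L)$. The $B$ bundle averages of the proxies are then independent given $U$. Their mean curves lie in $\mathcal K$ under the first configuration and in $\mathcal K'$ under the second.

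*Step 2: Locating the confounder.* Let $S$ be the average of the first $\lfloor B/2\rfloor$ bundle averages, with mean curves $h_0\in\mathcal K$ and $h_0'\in\mathcal K'$. Take a finite grid in $\mathcal U$ of mesh at most $J^{-1/2}$. Let $\hat u$ and $\hat u'$ minimize $|S-h_0(\cdot)|$ and $|S-h_0'(\cdot)|$ on the grid, with ties broken by a fixed rule. The statistic $I=(\hat u,\hat u')$ takes finitely many values.

Since $h_0\in\mathcal K$, we have $|\hat u-U|\le C(|S-h_0(U)|+J^{-1/2})$, and similarly for $\hat u'$. Hoeffding's inequality, applied conditionally on $U$ to each component of $S$, gives a constant $c_1>0$ such that

$$E\exp(c_1J|\hat u-U|^2)\le C,\qquad E'\exp(c_1J|\hat u'-U|^2)\le C.\tag{6}$$

*Step 3: Constructing local replicates.* Fix a value of $I$. To each remaining bundle attach a vector listing all derivatives of orders $0,\dots,\lceil\lambda\rceil-1$ of its first mean curve at $\hat u$ and of its second mean curve at $\hat u'$. The dimension $N_0$ of this vector depends only on $(\lambda,\ell,q)$.

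Put $K=\lfloor c_2J\rfloor$. For small $c_2$, Tverberg's theorem supplies $K$ disjoint groups of these bundles, and convex weights within each group, such that the $K$ weighted vectors coincide. Let $T_1,\dots,T_K$ be the corresponding convex combinations of bundle averages.

These use none of the proxies that determine $I$. Under either configuration they are therefore independent given $(U,I)$, with mean curves $h_{I,i}\in\mathcal K$ or $h'_{I,i}\in\mathcal K'$. Let $\bar h_I\in\mathcal K$ and $\bar h_I'\in\mathcal K'$ be the averages of these curves over $i$. Their Taylor polynomials agree, so for every $u\in\mathcal U$,

$$|h_{I,i}(u)-\bar h_I(u)|\le C|u-\hat u|^\lambda,\qquad|h'_{I,i}(u)-\bar h'_I(u)|\le C|u-\hat u'|^\lambda.\tag{7}$$

The constants in (6) and (7) do not depend on $c_2$.

*Step 4: Transferring polynomial moments.* Put $k=\lfloor c_3R\rfloor$, where $c_3\le c_2$ will be chosen after $c_2$. For large $J$ we have $2\le k\le K$.

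An *array* $P=(P_I)$ assigns a polynomial to each value of $I$, and $\|P\|=\max_I\|P_I\|$. Inside $E$, the symbol $P$ stands for $P_I(\bar h_I(U))$. Inside $E'$, it stands for $P_I(\bar h_I'(U))$. We claim that every array of degree at most $k$ satisfies

$$|E[wP]-E'[w'P]|\le C\|P\|J^{1-\lambda}\tag{8}$$

for each of the three pairs $(w,w')$.

Take $\phi(W)=\tilde P_I(T_1,\dots,T_K)$. By (4), its conditional mean given $(U,I)$ under the first configuration is $\tilde P_I(h_{I,1}(U),\dots,h_{I,K}(U))$. By (7), Lemma 7.1 applies with $y\le Cc_2J|U-\hat u|^{2\lambda}$. Since $\mathcal U$ is bounded and $\lambda>1$,

$$\big|E[\phi\mid U,I]-P_I(\bar h_I(U))\big|\le C\|P\|\,J|U-\hat u|^{2\lambda}\exp(C_1c_2J|U-\hat u|^2),$$

where $C_1$ does not depend on $c_2$. Choose $c_2$ so that also $C_1c_2\le c_1/2$. Now

$$J|U-\hat u|^{2\lambda}=J^{1-\lambda}(J|U-\hat u|^2)^\lambda\le CJ^{1-\lambda}\exp(c_1J|U-\hat u|^2/2).$$

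As $|w|\le1$, (6) gives $|E[w\phi]-E[wP]|\le C\|P\|J^{1-\lambda}$. The same holds in the second configuration.

If $\delta=0$, (5) now gives (8). If $\delta>0$, apply Lemma 7.1 to the realized values $T_i\in[0,1]^q$. For small $c_3$,

$$\sup|\phi|\le C\|P\|\exp(Ck^2/K)\le C\|P\|\delta^{-1/2},$$

because $k^2\le c_3^2J\log(1/\delta)$ and $K\ge c_2J/2$. The right side of (5) is then at most $C\|P\|\delta^{1/2}\le C\|P\|J^{1-\lambda}$. This proves (8).

*Step 5: Comparing the products.* Apply Lemma 7.2 for each value of $I$. It gives arrays $F$ and $F^*$, of degree at most $k/2$ and norm at most $C$, with

$$\sup_{u,I}|f(u)-F_I(\bar h_I(u))|\le CR^{-\alpha},\qquad\sup_{u,I}|f'(u)-F^*_I(\bar h'_I(u))|\le CR^{-\alpha}.$$

We show that $F$ also approximates $f'$ in the second configuration. Put $\Delta=F-F^*$. Applying (8) to $\Delta$ with weights $(f,f')$, and to $\Delta F^*$ and $\Delta^2$ with weights $(1,1)$, gives

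$$\begin{aligned}E\Delta^2&=E[\Delta(F-f)]+E[\Delta(f-F^*)]\\&=E[\Delta(F-f)]+E'[\Delta(f'-F^*)]+O(J^{1-\lambda}),\\E'\Delta^2&=E\Delta^2+O(J^{1-\lambda}).\end{aligned}$$

Let $z=\max(E\Delta^2,E'\Delta^2)^{1/2}$. Since $J^{1-\lambda}\le R^{-2\alpha}$, we obtain $z^2\le CR^{-\alpha}z+CR^{-2\alpha}$, and hence $z\le CR^{-\alpha}$. Therefore

$$E(f-F)^2+E'(f'-F)^2\le CR^{-2\alpha}.$$

The same argument gives an array $\Gamma$, of degree at most $k/2$ and norm at most $C$, with

$$E(g-\Gamma)^2+E'(g'-\Gamma)^2\le CR^{-2\beta}.$$

Finally, use the identity

$$fg=(gF+f\Gamma-F\Gamma)+(f-F)(g-\Gamma)$$

and its counterpart for $f'g'$. By (8), the expectations of the first bracket in the two configurations differ by at most $CJ^{1-\lambda}\le CR^{-(\alpha+\beta)}$. By the Cauchy–Schwarz inequality, the expectation of the last product is at most $CR^{-(\alpha+\beta)}$ in absolute value in each configuration. ■

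**Proof of Theorem 4.1** The systems share $\mu(d,x)$. If $M_YM_D=0$, the result follows from (1). Otherwise, form a configuration from each system, using the distribution $G_d$ and the functions $f=m/M_Y$ and $g=s/M_D$. The systems share the distribution of $W$ given $(d,x)$ and the right-hand sides of (2). Hence (5) holds with $\delta=0$. Apply Proposition 7.3 and (1). ■

**Proof of Theorem 4.2** Put $e=P(D=1)$ and $m_0(u)=P(Y=1\mid D=0,U=u)$. Let $\mathcal V$ be the span of the likelihoods. It contains the constants, and $\mathcal V+m_0\mathcal V$ has dimension at most $2N$.

Put $K=\lceil(4N)^{1/\ell}\rceil$ and divide $\mathcal U$ into $K^\ell$ equal cubes. Fix a nonzero smooth function $\psi$ with values in $[0,1]$ and support inside $(0,1)^\ell$. Let $\psi_i$ be its rescaled copy on the $i$th cube.

Consider the vectors $t\in[-1,1]^{K^\ell}$ for which $a=\sum_it_i\psi_i$ is orthogonal to $\mathcal V+m_0\mathcal V$ in $L^2(G_1)$. They form a nonempty compact polytope. An extreme point has at most $2N$ coordinates in $(-1,1)$, since otherwise these could be moved in two opposite directions while preserving the constraints. At least half of its coordinates are thus $\pm1$. The corresponding function satisfies

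$$|a|\le1,\qquad\|a\|_\alpha\le CK^\alpha,\qquad\|a\|_\beta\le CK^\beta,\qquad\int a^2dG_1\ge\frac{c_0}{2}\int\psi^2.$$

For signs $\epsilon_1,\epsilon_2$, use (3) with the original $e,G_1,\mu,m_0$ and proxy mechanism, and with

$$m^*=m+\epsilon_1c_1K^{-\alpha}a,\qquad s^*=s+\epsilon_2c_1K^{-\beta}a.$$

These functions have mean zero. By (b), $1-e-s\ge c_0^2$. Conditions (b) and (c) therefore ensure that all four systems belong to $\mathcal C_J$ if $c_1>0$ is small enough, depending only on $(c_0,\alpha,\beta,\ell)$.

Relative to $G_1$, the joint density of $(U,D,Y)$ takes the four values

$$e(\mu+m^*),\quad e(1-\mu-m^*),\quad(1-e-s^*)m_0,\quad(1-e-s^*)(1-m_0).\tag{9}$$

Each differs from its original value by a linear combination of $a$ and $am_0$. Both integrate to zero against every likelihood, so the distribution of $(Y,D,W)$ is unchanged. So is $\rho(0)=\int m_0(1-s^*)\,dG_1$.

By (1), the four values of $\rho(1)$ satisfy

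$$\sum_{\epsilon_1,\epsilon_2}\epsilon_1\epsilon_2\,\rho_{\epsilon_1,\epsilon_2}(1)=-4c_1^2K^{-(\alpha+\beta)}\int a^2dG_1.$$

Two of them must differ by at least half the absolute value of the right side. ■

**Proof of Corollary 4.3** Theorem 4.1 gives $|\varphi(t)-\varphi'(t)|_\infty\le\varepsilon_J$ for every $t$. For (i), every $t$ satisfies

$$\varphi(\rho_0')\ge\varphi'(\rho_0')-\varepsilon_J\ge\varphi'(t)-\varepsilon_J\ge\varphi(t)-2\varepsilon_J.$$

For (ii), $c_*|\rho_0'-\rho_0|\le|\varphi(\rho_0')|_\infty=|\varphi(\rho_0')-\varphi'(\rho_0')|_\infty\le\varepsilon_J$. ■

**Proof of Theorem 4.4** Put $v_d(u)=E[\tau(r(d,x,\ddot X))\mid U=u,X=x]$. For $\tilde d$ differing from $d$ only in component $i$,

$$\mu(\tilde d,x)-\mu(d,x)=\int(v_{\tilde d}-v_d)\,dG_d+\int v_{\tilde d}\,d(G_{\tilde d}-G_d).$$

Divide by $\tilde d_i-d_i$ and pass to the limit. The first term tends to $\xi_i$ by (a) and dominated convergence. Condition (a) also makes $v_{\tilde d}$ converge uniformly to the bounded function $v_d$. By (b), which implies $\int\dot s\,dG_d=0$, we obtain

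$$\partial\mu/\partial d_i=\xi_i+E_d[m(U)\dot s(U)].$$

The left side is common to the two systems. So is

$$E_d[\dot s(U)\phi(W)]=(\partial/\partial d_i)E_d[\phi(W)]$$

for every bounded $\phi$. The case $M_YM_D=0$ is immediate. Otherwise apply Proposition 7.3 with $f=m/M_Y$, $g=\dot s/M_D$, and $\delta=0$. ■

**Proof of Theorem 4.5** (i) Form the configurations used for Theorem 4.1. Since $|\tau|\le1$, the two values of $\mu(d,x)$ differ by at most $2\delta$. By (2), condition (5) holds with $C_0$ depending only on $M_Y$ and $M_D$. Apply Proposition 7.3 and (1), noting that $\delta\le R^{-(\alpha+\beta)}$.

(ii) It suffices to treat $\ell=q=1$. For larger dimensions, append independent uniform coordinates with their own standard proxy components.

Start from the system in which $U$ is uniform, the proxies are standard, and $D$ and $Y$ are fair coins independent of each other and of $(U,W)$. Repeat the construction in the proof of Theorem 4.2, now taking $\mathcal V$ to be the polynomials of degree at most

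$$k=\min\big\{J,\ \lceil(2J\log(32J/\delta))^{1/2}\rceil\big\},$$

with $k=J$ if $\delta=0$. The restriction on $\delta$ gives $k+1\le CR$. Two of the resulting systems therefore have values of $\rho(1)$ at least $cR^{-(\alpha+\beta)}$ apart. If $k=J$, then $\mathcal V$ contains every likelihood, and their observable distributions coincide.

Suppose $k<J$. For $|\phi|\le1$, put

$$F(z)=\sum_{w\in\{0,1\}^J}\phi(w)\,z^{\sum_jw_j}(1-z)^{J-\sum_jw_j},$$

so that $F(u)=E[\phi(W)\mid U=u]$. If $z=(1+\cos\vartheta)/2$ and $\operatorname{Im}\vartheta=b$, then $|z|+|1-z|=\cosh b$. Hence $|F(z)|\le e^{Jb^2/2}$.

Shifting the contour to $|b|=|j|/J$ bounds the $j$th Fourier coefficient of $\vartheta\mapsto F((1+\cos\vartheta)/2)$ by $e^{-j^2/(2J)}$. Truncating this even trigonometric polynomial shows that, on $[0,1]$, $F$ is within $2Je^{-k^2/(2J)}$ of a member of $\mathcal V$. Thus

$$\Big|\int aF\,dG_1\Big|\le2Je^{-k^2/(2J)}.$$

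Here $m_0=1/2$, so each entry of (9) changes by a multiple of $a$ with coefficient at most one in absolute value. Summing over the four values of $(D,Y)$, each perturbed distribution is within $8Je^{-k^2/(2J)}\le\delta/4$ of the initial one. Any two are within $\delta/2$. ■

**Proof of Theorem 4.6** For the lower bound, apply Theorem 4.5(ii) with $\delta=1/n$. The two distributions of the sample are within $1/2$ in total variation. Any estimator therefore has risk at least $|\rho(1)-\rho'(1)|/4$ under one of them.

For the upper bound, put $\varepsilon=n^{-1/4}$. The observable distribution is determined by the proxy curves and the distribution of $(U,D,Y)$. We approximate it in three steps:

1. Round $U$ to a grid of mesh $\varepsilon/J$.
2. Round each $p_j$ at the grid points down to a multiple of $\varepsilon/J$.
3. Replace the distribution of the rounded $(U,D,Y)$ by a member of an $\varepsilon$-net of the relevant simplex.

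Each step changes the observable distribution by at most $C\varepsilon$ in total variation. The logarithm of the number of possible results is at most

$$C(J^2/\varepsilon)\log(CJ/\varepsilon)\le Cn^{3/8}\log n\le Cn^{1/2},$$

because $n\ge J^{16}$. After doubling the radius, we may take the centers of this cover to be generated by systems in $\mathcal B_J$.

Yatracos's procedure selects a center $\hat{\mathcal S}$ with expected total variation error at most $Cn^{-1/4}$. Since $P(D=1)\ge c_0$, we also have $E\operatorname{dist}(\mathcal S,\hat{\mathcal S})\le Cn^{-1/4}$. Let $\hat\rho$ be the value of $\rho(1)$ in $\hat{\mathcal S}$.

Put $\delta=n^{-1/8}\le J^{-2\lambda}$. By Markov's inequality, $\operatorname{dist}(\mathcal S,\hat{\mathcal S})\le\delta$ except with probability at most $C\delta$. Both $\hat\rho$ and $\rho(1)$ lie in $[0,1]$, so Theorem 4.5(i) gives

$$E|\hat\rho-\rho(1)|\le CR(J,\delta)^{-(\alpha+\beta)}+C\delta\le C\big(J\min\{J,\log n\}\big)^{-(\alpha+\beta)/2}.\qquad\blacksquare$$
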